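# A Short Regret Analysis for Reinforcement Learning with Binary Segment Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning with binary segment feedback, an episode of length $H$ is cut into $m$ segments, and each segment returns one bit. Du et al. (2025) proved that their Thompson sampling algorithm $\mathtt{SegBiTS}$ has $\tilde O(\sqrt K)$ regret over $K$ episodes, with leading factor $\exp(\frac{Hr_{\max}}{2m})$. We give a short proof of this theorem for the unchanged algorithm, for every regularization parameter and uniformly in $K$, with explicit constants. The proof has three lemmas, and the only concentration result it uses is Ville's inequality. Its main step replaces the usual analysis of optimistic and non-optimistic episodes by a pointwise inequality between two scalars. Separately, we prove the accompanying exponential lower bound on instances that share one transition kernel.

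---

When rewards come from human raters, it is natural to ask for one verdict per stretch of behavior. Du et al. (2025) formalized this as reinforcement learning (RL) with segment feedback. Their first and main theorem bounds the regret of the algorithm $\mathtt{SegBiTS}$ under binary feedback and known transition. It shows that shortening the segments improves the guarantee exponentially.

Their proof goes through twelve lemmas. It imports a self-normalized Bernstein inequality, a self-concordance lemma, a Gaussian tail lower bound, a chi-square tail bound and the Azuma–Hoeffding inequality. It also compares three different covariance matrices and introduces an independent copy of the sampling noise. This raises a question: *how much of this machinery does the theorem need?*

We show that it needs very little. Our contributions are as follows.

1. We prove the theorem at full strength, using no lemma from Du et al. (2025) or from the bandit literature.
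2. We show in a few lines that the expected regret of an episode is at most three times the expected prediction error of the policy played. The argument needs no probability of optimism, no second sample and no truncation of the noise.
3. As a complement, we prove the exponential lower bound of Du et al. (2025) with instances that differ only in their rewards.

## 1 Related Work

Efroni et al. (2021) and Chatterji et al. (2021) studied RL with one reward signal per trajectory. Du et al. (2025) analyzed segment feedback, and Liu et al. (2026) extended their algorithm, with the same confidence radius, to linear MDPs. Those two papers also treat sum feedback and unknown transition, which we do not consider.

Frequentist analyses of linear Thompson sampling usually show that the sample is optimistic with constant probability, and then charge the other rounds to the optimistic ones (Agrawal & Goyal, 2013; Abeille & Lazaric, 2017; Kveton et al., 2020). Du et al. (2025) follow the version of this argument in Efroni et al. (2021). Abeille et al. (2025) avoid optimism for smooth, strongly convex action sets, a class that excludes the polytope of visitation vectors.

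The work closest to our Lemma A.2 is Kitamura et al. (2026). They obtain a simple analysis from the first absolute moment of a Gaussian, Cauchy–Schwarz, and a comparison of sums with their conditional means. We use these three ingredients too. However, they change the algorithm by taking the absolute value of the perturbation. Inequality (7) below makes that change unnecessary here, and we have not found it in earlier work.

For the confidence set, Du et al. (2025) bound the gradient of the likelihood, following Faury et al. (2020) and Russac et al. (2021). We bound its value instead, by combining known ideas:

- Mixtures of likelihood ratios go back to Robbins (1970). Lee et al. (2024), Kirschner et al. (2025) and Clerico et al. (2025) develop them into confidence sequences for models that include logistic regression. Gaussian mixtures for smooth log-losses appear in Kakade & Ng (2004).
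- The curvature comparison is the self-concordance argument of Bach (2010). Using the regularizer to avoid a projection follows Russac et al. (2021).

Lemma A.3 is a conditional-mean form of the elliptical potential lemma (Abbasi-Yadkori et al., 2011). The lower bound uses the method of Auer et al. (2002).

## 2 Formulation

We use the model of Du et al. (2025). An episodic MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, horizon $H$, and a known transition kernel and initial distribution. Let $d:=|\mathcal S||\mathcal A|$. The unknown rewards form a vector $\theta^*\in[-r_{\max},r_{\max}]^d$.

For a trajectory segment $\tau$, the vector $\phi^\tau\in\mathbb R^d$ counts the visits to each state-action pair. For a policy $\pi$, the vector $\phi^\pi$ holds the expected counts over an episode. The value of $\pi$ is $(\phi^\pi)^\top\theta^*$, and $\pi^*$ denotes an optimal policy.

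**Binary Segment Feedback.** Before episode $k$, the agent commits to a policy $\pi^k$. The trajectory is split into segments $\tau^k_1,\dots,\tau^k_m$ of length $H/m$, and we write $x_{k,i}:=\phi^{\tau^k_i}$. Given the trajectory and everything before it, the observed bits are independent, with
$$
y_{k,i}\sim\mathrm{Bernoulli}\big(\mu(x_{k,i}^\top\theta^*)\big),\qquad \mu(z):=\frac1{1+e^{-z}}.
$$
The regret is
$$
\mathcal R(K):=\sum_{k=1}^K g_k,\qquad g_k:=(\phi^{\pi^*}-\phi^{\pi^k})^\top\theta^*\in[0,2Hr_{\max}].
$$
Let $F_k$ be the history through episode $k$. We write $\mathbb E_k[\cdot]:=\mathbb E[\cdot\mid F_k]$, $\|v\|_A^2:=v^\top Av$ and $z^+:=\max\{z,0\}$.

## 3 Reinforcement Learning with Binary Segment Feedback

This section recalls the algorithm and states the two bounds. Complete proofs are in Appendix A.

### 3.1 Algorithm $\mathtt{SegBiTS}$ and Its Regret Upper Bound

Fix $\delta\in(0,1)$ and $\lambda>0$, and set $\delta':=\delta/3$. The parameters of Du et al. (2025), written with two abbreviations $\gamma_k$ and $u_k$, are
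$$
\alpha:=e^{Hr_{\max}/m}+e^{-Hr_{\max}/m}+2,\qquad
\gamma_k:=d\log\Big(\frac4{\delta'}\Big(1+\frac{H^2k}{4d\lambda m}\Big)\Big),
$$
$$
\omega(k):=r_{\max}\sqrt{\lambda d}+\frac{\sqrt\lambda}2+\frac{\gamma_k}{\sqrt\lambda},\qquad
u_k:=\frac{H\,\omega(k)}{m\sqrt\lambda},
$$
$$
\nu(k):=\frac{m\sqrt\lambda}{H}\Bigg(1+\frac{Hr_{\max}\sqrt d}{m}+u_k\sqrt{1+\frac{Hr_{\max}\sqrt d}{m}}+u_k^2\Bigg)^{3/2}.
$$
For $k\ge0$, define
$$
G_k:=\sum_{j\le k}\sum_{i\le m}x_{j,i}x_{j,i}^\top,\qquad \Sigma_k:=G_k+\alpha\lambda I,
$$
and the regularized negative log-likelihood
$$
\mathcal L_k(\theta):=\sum_{j\le k}\sum_{i\le m}\Big(\log\big(1+e^{x_{j,i}^\top\theta}\big)-y_{j,i}\,x_{j,i}^\top\theta\Big)+\frac\lambda2\|\theta\|_2^2 .
$$

> **Algorithm 1: $\mathtt{SegBiTS}$** (Du et al., 2025). For $k=1,2,\dots$:
> 1. Compute $\hat\theta_{k-1}:=\arg\min_\theta\mathcal L_{k-1}(\theta)$.
> 2. Draw $\tilde\theta_k\sim\mathcal N\big(\hat\theta_{k-1},\ \alpha\,\nu(k-1)^2\,\Sigma_{k-1}^{-1}\big)$.
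> 3. Play $\pi^k\in\arg\max_\pi(\phi^\pi)^\top\tilde\theta_k$, and record the trajectory and its $m$ bits.

**Theorem 3.1.** *With probability at least $1-\delta$, simultaneously for all $K\ge1$, $\mathtt{SegBiTS}$ satisfies*
$$
\mathcal R(K)\le 7\,\nu(K)\sqrt{dK\gamma_K\Big(\alpha m+\frac{H^2}{\lambda}\Big)}+4Hr_{\max}\log\frac3\delta. \tag{1}
$$
*In particular,*
$$
\mathcal R(K)=\tilde O\Bigg(\exp\Big(\frac{Hr_{\max}}{2m}\Big)\,\nu(K)\sqrt d\,\bigg(\sqrt{Kmd\max\Big\{\frac{H^2}{m\alpha\lambda},1\Big\}}+H\sqrt{\frac K{\alpha\lambda}}\bigg)\Bigg). \tag{2}
$$

Bound (2) is the theorem of Du et al. (2025).

*Proof Sketch.* A Gaussian mixture of likelihood ratios shows that $\theta^*$ nearly minimizes $\mathcal L_k$. Taylor's formula then bounds the estimation error by one third of the sampling scale (Lemma A.1).

Let $Y$ and $Z$ be the amounts by which $\tilde\theta_k$ overestimates the values of $\pi^k$ and $\pi^*$. Then $0\le g_k\le Y-Z$, which forces $g_k\le3|Y|-(2Z+|Z|)$. The variable $Z$ is a nearly centered Gaussian, so $2Z+|Z|$ has nonnegative mean. Only the error $|Y|$ of the policy played remains (Lemma A.2). A determinant potential sums these errors (Lemma A.3). $\square$

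### 3.2 Regret Lower Bound

The exponential factor cannot be removed.

**Theorem 3.2.** *Let $|\mathcal A|\ge2$, $c_0\in(0,\frac12)$ and $K\ge\exp(\frac{Hr_{\max}}m)\frac{4dm}{H^2r_{\max}^2c_0^2}$. There is a distribution over instances with a common transition kernel, not depending on $c_0$, under which every algorithm has*
$$
\mathbb E[\mathcal R(K)]\ge\frac18\exp\Big(\frac{1-c_0}2\cdot\frac{Hr_{\max}}m\Big)\sqrt{dmK}.
$$

Since $\frac{1-c_0}2\ge\frac12-c_0$, this implies the lower bound stated by Du et al. (2025). In their construction, the hidden optimal action is the only one leading to the good absorbing state, so an agent given the kernel could read it off. We therefore make every state absorbing. Theorem 3.1 does not depend on this result.

## 4 Conclusion

The regret bound for $\mathtt{SegBiTS}$ follows from three applications of Ville's inequality, Taylor's formula and one scalar inequality. Beyond linearity and boundedness of the rewards, the proof uses only $\|x_{k,i}\|_2\le H/m$ and $\|\theta^*\|_2\le r_{\max}\sqrt d$. It therefore also gives the upper bound of Liu et al. (2026) for linear MDPs with binary feedback, equal segments and known transition. A natural next step is to shorten the analysis for unknown transition in the same way.

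# Appendix

## A Proofs for RL with Binary Segment Feedback

### A.1 Proof for the Regret Upper Bound

We first record some elementary facts. A segment has $H/m$ steps, so $\|x_{k,i}\|_2\le H/m$ and $|x_{k,i}^\top\theta^*|\le Hr_{\max}/m$. Since $\mu'(z)=1/(e^z+e^{-z}+2)$, we have
$$
\mu'\le\tfrac14,\qquad |(\log\mu')'|\le1,\qquad \mu'(x_{k,i}^\top\theta^*)\ge\tfrac1\alpha,\qquad\alpha\ge4.
$$
Also $\operatorname{tr}G_k\le kH^2/m$, so the AM–GM inequality for the eigenvalues gives
$$
\log\det\Big(I+\frac{G_k}{4\lambda}\Big)+\log\frac1{\delta'}\le\gamma_k. \tag{3}
$$

For $k\ge0$, define the $F_k$-measurable event
$$
\mathcal E_k:=\Big\{\|\hat\theta_k-\theta^*\|_{\Sigma_k}\le\tfrac13\sqrt\alpha\,\nu(k)\Big\}.
$$

**Lemma A.1 (Concentration of the Estimate).** *With probability at least $1-\delta'$, the event $\mathcal E_k$ holds for all $k\ge0$.*

*Proof.* For fixed $\theta$, the likelihood ratio of the observed bits under $\theta$ against $\theta^*$ is a nonnegative martingale starting at $1$. By Tonelli's theorem, so is its average over $\theta\sim\mathcal N(0,I/\lambda)$, which equals
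$$
M_k=\Big(\frac\lambda{2\pi}\Big)^{d/2}e^{-\lambda\|\theta^*\|_2^2/2}\int_{\mathbb R^d} e^{\mathcal L_k(\theta^*)-\mathcal L_k(\theta)}\,d\theta.
$$
By Ville's inequality (Lemma B.1), with probability at least $1-\delta'$ we have $M_k\le1/\delta'$ for all $k$. Assume this, fix $k$, and write $\omega:=\omega(k)$ and $u:=u_k$.

Since $\nabla\mathcal L_k(\hat\theta_k)=0$ and $\nabla^2\mathcal L_k\preceq\lambda I+G_k/4$, we have $\mathcal L_k(\theta)\le\mathcal L_k(\hat\theta_k)+\frac12\|\theta-\hat\theta_k\|_{\lambda I+G_k/4}^2$. Substituting this into $M_k$ and evaluating the Gaussian integral gives
$$
\mathcal L_k(\theta^*)-\mathcal L_k(\hat\theta_k)
\le\frac\lambda2\|\theta^*\|_2^2+\frac12\log\det\Big(I+\frac{G_k}{4\lambda}\Big)+\log\frac1{\delta'}
\overset{\text{(a)}}\le\frac{\lambda dr_{\max}^2}2+\gamma_k
\overset{\text{(b)}}\le\frac{\omega^2}2. \tag{4}
$$
Here (a) uses (3), and (b) uses $(\sqrt\lambda/2+\gamma_k/\sqrt\lambda)^2\ge2\gamma_k$.

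Let $\Delta:=\hat\theta_k-\theta^*$ and $f(t):=\mathcal L_k(\theta^*+t\Delta)$, so that
$$
f''(t)=\lambda\|\Delta\|_2^2+\sum_{j\le k}\sum_{i\le m}\mu'\big(x_{j,i}^\top\theta^*+t\,x_{j,i}^\top\Delta\big)(x_{j,i}^\top\Delta)^2 .
$$
As $f'(1)=0$, integration by parts and (4) give
$$
\int_0^1t\,f''(t)\,dt=f(0)-f(1)\le\frac{\omega^2}2. \tag{5}
$$
Using $f''\ge\lambda\|\Delta\|_2^2$ in (5) shows $\|\Delta\|_2\le\omega/\sqrt\lambda$, and hence $|x_{j,i}^\top\Delta|\le u$. Because $\log\mu'$ is $1$-Lipschitz, it follows that $f''(t)\ge e^{-tu}f''(0)\ge e^{-tu}\|\Delta\|_{\Sigma_k}^2/\alpha$. Moreover, $e^u\ge1+u+u^2/2$ implies
$$
\int_0^1te^{-tu}\,dt=\frac{1-(1+u)e^{-u}}{u^2}\ge\frac1{2(1+u+u^2)}.
$$
Using (5) a second time, and then $1+u+u^2\ge3u$ and $\omega/u=m\sqrt\lambda/H$, we obtain
$$
\frac{\|\Delta\|_{\Sigma_k}}{\sqrt\alpha}\le\omega\sqrt{1+u+u^2}\le\frac{\omega}{3u}(1+u+u^2)^{3/2}\le\frac{\nu(k)}3. \tag{6}
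$$
$\square$

Define
$$
q_k:=\sum_{i=1}^m\|x_{k,i}\|^2_{\Sigma_{k-1}^{-1}},\qquad c:=\frac{H^2}{m\alpha\lambda}.
$$
Since $\Sigma_{k-1}\succeq\alpha\lambda I$, we have $0\le q_k\le c$.

**Lemma A.2 (Regret of One Episode).** *On $\mathcal E_{k-1}$,*
$$
\big(\mathbb E_{k-1}[g_k]\big)^2\le10\,dm\alpha\,\nu(k-1)^2\,\mathbb E_{k-1}[q_k].
$$

*Proof.* Condition on a history in $\mathcal E_{k-1}$. Write $\mathbb E:=\mathbb E_{k-1}$, $\Sigma:=\Sigma_{k-1}$ and $\sigma:=\sqrt\alpha\,\nu(k-1)$, and let
$$
\eta:=\tilde\theta_k-\theta^*,\qquad Y:=(\phi^{\pi^k})^\top\eta,\qquad Z:=(\phi^{\pi^*})^\top\eta.
$$
By the choice of $\pi^k$, we have $Y-Z=g_k+(\phi^{\pi^k}-\phi^{\pi^*})^\top\tilde\theta_k\ge g_k\ge0$. In particular $Y^+\ge Z^+$, so
$$
g_k\le(Y-Z)+2(Y^+-Z^+)\le3|Y|-(2Z+|Z|). \tag{7}
$$

The vector $\phi^{\pi^*}$ is deterministic, so $Z$ is Gaussian with standard deviation $s:=\sigma\|\phi^{\pi^*}\|_{\Sigma^{-1}}$. On $\mathcal E_{k-1}$, Cauchy–Schwarz gives $|\mathbb EZ|\le s/3$. The mean of a Gaussian is also its median, so
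$$
\mathbb E|Z|\ge\mathbb E|Z-\mathbb EZ|=s\sqrt{2/\pi}\ge\tfrac23s\ge2|\mathbb EZ|.
$$
Thus $\mathbb E[2Z+|Z|]\ge0$. Taking expectations in (7) and applying Cauchy–Schwarz gives
$$
(\mathbb Eg_k)^2\le9\,(\mathbb E|Y|)^2\le9\,\mathbb E\|\eta\|_\Sigma^2\cdot\mathbb E\|\phi^{\pi^k}\|_{\Sigma^{-1}}^2.
$$
For the first factor, $9\,\mathbb E\|\eta\|_\Sigma^2=9\|\hat\theta_{k-1}-\theta^*\|_\Sigma^2+9d\sigma^2\le10d\sigma^2$. For the second, $\phi^{\pi^k}$ is the conditional mean of $\sum_ix_{k,i}$ given $\pi^k$. Jensen's inequality therefore gives
$$
\mathbb E\|\phi^{\pi^k}\|_{\Sigma^{-1}}^2\le\mathbb E\Big\|\sum_{i=1}^mx_{k,i}\Big\|_{\Sigma^{-1}}^2\le m\,\mathbb Eq_k.\qquad\square
$$

**Lemma A.3 (Potential of Conditional Means).** *With probability at least $1-\delta'$, for all $K\ge1$,*
$$
\sum_{k=1}^K\mathbb E_{k-1}[q_k]\le(1+c)\gamma_K.
$$

*Proof.* Every positive semidefinite $B$ satisfies $\det(I+B)\ge1+\operatorname{tr}B$. Taking $B=\Sigma_{k-1}^{-1/2}(\Sigma_k-\Sigma_{k-1})\Sigma_{k-1}^{-1/2}$ gives $1+q_k\le\det\Sigma_k/\det\Sigma_{k-1}$. Lemma B.1 with $U_k=1/(1+q_k)$ then shows that, with probability at least $1-\delta'$, for all $K$,
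$$
\sum_{k=1}^K\mathbb E_{k-1}\Big[\frac{q_k}{1+q_k}\Big]
\le\sum_{k=1}^K\log(1+q_k)+\log\frac1{\delta'}
\le\log\det\Big(I+\frac{G_K}{\alpha\lambda}\Big)+\log\frac1{\delta'}
\le\gamma_K.
$$
The last step uses $\alpha\ge4$ and (3). The claim follows because $1+q_k\le1+c$. $\square$

*Proof of Theorem 3.1.* Apply Lemma B.1 with $U_k=1+g_k/(2Hr_{\max})$, and use $\log(1+t)\ge t/2$ on $[0,1]$. With probability at least $1-\delta'$, for all $K$,
$$
\mathcal R(K)\le2\sum_{k=1}^K\mathbb E_{k-1}[g_k]+4Hr_{\max}\log\frac1{\delta'}. \tag{8}
$$
With probability at least $1-3\delta'=1-\delta$, inequality (8) and the conclusions of Lemmas A.1 and A.3 hold together. On this event, Cauchy–Schwarz, Lemma A.2 and the monotonicity of $\nu$ give
$$
\sum_{k=1}^K\mathbb E_{k-1}[g_k]\le\sqrt{K\sum_{k=1}^K\big(\mathbb E_{k-1}[g_k]\big)^2}\le\nu(K)\sqrt{10\,dK\gamma_K\,\alpha m(1+c)}.
$$
Since $\alpha m(1+c)=\alpha m+H^2/\lambda$ and $2\sqrt{10}<7$, this proves (1).

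To obtain (2), bound the first term of (1) using $\sqrt\alpha\le2\exp(\frac{Hr_{\max}}{2m})$, $1+c\le2\max\{c,1\}$ and $\gamma_K=\tilde O(d)$. By (6), $\nu(K)\ge3\omega(K)\ge3r_{\max}\sqrt\lambda$. Hence the second term of (1) is at most $\log(3/\delta)$ times the first. $\square$

The same bound holds if regret is measured at the realized initial states. Those gaps also lie in $[0,2Hr_{\max}]$ and have conditional mean $\mathbb E_{k-1}[g_k]$, which is all that (8) uses.

### A.2 Proof for the Regret Lower Bound

*Proof of Theorem 3.2.* Set
$$
z:=\frac{Hr_{\max}}m,\qquad c_1:=\frac{2e^{z/2}}{Hr_{\max}}\sqrt{\frac{dm}K},\qquad\varepsilon:=\frac{e^{(1-c_1)z/2}}{2H}\sqrt{\frac{dm}K}.
$$
The assumption on $K$ says that $c_1\le c_0$, and the definitions give $\varepsilon\le c_1r_{\max}$.

Let the initial state be uniform, and let every state be absorbing under every action. In each state, draw one optimal action uniformly and independently. It has reward $r_{\max}$, and the other actions have reward $r_{\max}-\varepsilon$.

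Fix a state $s$ and the optimal actions of all other states. Let $P_a$ be the law of the interaction when $a$ is optimal in $s$. Let $P_0$ be the law when every action in $s$ has reward $r_{\max}-\varepsilon$. Put $N_a:=\sum_{k\le K}\phi^{\pi^k}(s,a)$. Then $\sum_aN_a=T:=KH/|\mathcal S|$ always.

The KL divergence between $\mathrm{Bernoulli}(\mu(v))$ and $\mathrm{Bernoulli}(\mu(v'))$ is the first-order Taylor remainder of $\log(1+e^v)$. It is therefore at most $\frac12(v-v')^2$ times the maximum of $\mu'$ between $v$ and $v'$. Every segment has total reward at least $(1-c_1)z$, and $\mu'\le e^{-(1-c_1)z}$ in that range. So a segment with $n\le H/m$ visits to $(s,a)$ contributes divergence at most
$$
\frac{n^2\varepsilon^2}2e^{-(1-c_1)z}\le n\cdot\frac{H\varepsilon^2}{2m}e^{-(1-c_1)z}=\frac{n|\mathcal A|}{8T}.
$$
The expected number of visits to $(s,a)$ under $P_0$ is $\mathbb E_{P_0}[N_a]$. By the chain rule, $\mathrm{KL}(P_0\|P_a)\le|\mathcal A|\,\mathbb E_{P_0}[N_a]/(8T)$, and the right side averages to $1/8$ over $a$. Since $0\le N_a\le T$, the inequalities of Pinsker and Jensen give
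$$
\frac1{|\mathcal A|}\sum_a\mathbb E_{P_a}[N_a]\le\frac T{|\mathcal A|}+\frac T{|\mathcal A|}\sum_a\sqrt{\tfrac12\mathrm{KL}(P_0\|P_a)}\le\frac T2+\frac T4.
$$
Under $P_a$, state $s$ contributes regret $\varepsilon(T-N_a)$, so its average contribution is at least $\varepsilon T/4$. Summing over states,
$$
\mathbb E[\mathcal R(K)]\ge\frac{\varepsilon KH}4=\frac18e^{(1-c_1)z/2}\sqrt{dmK}\ge\frac18e^{(1-c_0)z/2}\sqrt{dmK}.\qquad\square
$$

## B Technical Tools

**Lemma B.1 (Ville, 1939).** *Let $(M_k)_{k\ge0}$ be a nonnegative martingale with $M_0=1$. With probability at least $1-\delta'$, $M_k\le1/\delta'$ for all $k$.*

*Consequently, if each $U_k$ is positive, bounded and $F_k$-measurable, then with probability at least $1-\delta'$, for all $K$,*
$$
\sum_{k=1}^K\log U_k\le\sum_{k=1}^K\big(\mathbb E_{k-1}[U_k]-1\big)+\log\frac1{\delta'}.
$$

The first statement is the classical maximal inequality. For the second, apply it to $M_K=\prod_{k\le K}U_k/\mathbb E_{k-1}[U_k]$ and use $\log t\le t-1$.
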